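# The Competitive Ratio of the Explore/Exploit Tradeoff in Bernoulli Bandits Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare a bandit algorithm with the best learner that is told the horizon and the list of arm means, but must still find out which arm is which. For Bernoulli rewards, we give one algorithm, with no parameters, that earns at least a quarter of this learner's expected reward for every number of arms, every list of means and every horizon. No algorithm guarantees a larger fraction. In particular, a quarter of the Bayes-optimal reward can be collected for all exchangeable priors and all nonincreasing discount sequences at once. Binary feedback is essential: with three possible observations the ratio grows polynomially with the horizon.

## 1 Introduction

Regret compares a learner with an agent who plays the best action from the first round. When good actions are rare, no learner comes close to that agent, and the comparison does not tell us whether the learner explored well. Langford, Zinkevich and Kakade [11] proposed a competitive ratio against an optimum that must also explore.

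They studied an abstract model in which exploration advances along a fixed increasing sequence of values. The current value is visible, exploration earns nothing, and exploitation teaches nothing. The ratio there is about $\log T$ if the horizon $T$ is known and about $T$ if it is not. They left the connection with actual reinforcement learning open. We determine the ratio in the Bernoulli bandit, where none of these simplifications holds.

Two lines of later work are closest. The first bounds regret when there are very many arms [2][3]. These bounds depend on how common near-optimal arms are, and an algorithm cannot fully adapt to that frequency [8][17]. The second compares an algorithm with the Bayes-optimal policy. Constant factors are known for reward [7] and for the number of mistakes [15], but those algorithms are given the prior. Hartline, Johnsen and Li [9] study optimality without the prior in expert learning, where all rewards are visible and exploration is unnecessary. We know of no earlier constant-factor guarantee for bandits that needs neither the prior nor assumptions on the means.

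Benchmarks that know an instance up to relabeling appear in distribution estimation [13] and pure exploration [10]. Reward ratios have also been studied for improving bandits, where they grow with the number of arms [4][12], and for selection over time from a known distribution [1].

Our proofs borrow three ideas. Running minima of an index come from Weber [16]. Bayati et al. [2] analyze greedy play through ruin probabilities. Correa et al. [5] use Ramsey's theorem to make observed values uninformative.

We prove the following:

1. An algorithm that does not know $T$ has competitive ratio 4, and this is optimal.
2. Knowing $T$ lowers the ratio to at most 3. The best ratio is exactly 2 if we allow an additive term proportional to the reward of random play.
3. For arbitrary rewards in $[0,1]$ the ratio is exactly $(T+1)/2$. It is already polynomial in Markov decision processes with four states.

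### 1.1 The model

There are $K$ arms with means $0\le\mu_1\le\dots\le\mu_K\le1$. We call $j$ *better* than $i$ if $j>i$. Write $q_i=1-\mu_i$, and let $m$ be the average of the means.

The arms are placed behind $K$ levers in uniformly random order. In each round the agent pulls a lever. If arm $i$ is behind it, the pull is a *success*, worth 1, with probability $\mu_i$, and otherwise a *failure*, worth 0. The random order costs no generality, since an algorithm can shuffle the levers itself.

For example, let $K=T$, and let one arm always succeed while the others always fail. An agent who knows the right lever earns $T$. An agent who knows only the means tries levers until one succeeds and earns $(T+1)/2$. An algorithm that begins by trying every lever earns 1, and one that restricts itself to $\sqrt T$ random levers earns at most $\sqrt T$.

### 1.2 The analysis

Let $\mathrm{OPT}(\mu,T)$ be the largest expected reward in $T$ rounds of a policy that knows $\mu$ and $T$, but not the order. Let $\mathrm{ALG}(\mu,T)$ be the expected reward of a given, possibly randomized, algorithm. Its competitive ratio is

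$$\sup_{K,\mu,T}\frac{\mathrm{OPT}(\mu,T)}{\mathrm{ALG}(\mu,T)},$$

where we omit instances whose means are all zero. Algorithms may know $K$.

## 2 Competitive Analysis

We first show that one fixed way of exploring bounds the reward of every informed policy.

Put the levers in a queue. An *explore step* pulls the front lever. After a failure the lever goes to the back. After a success it leaves the queue, and its arm is *discovered*.

Let $Z_t$ be the arm discovered in step $t$, with $Z_t=0$ if the pull fails or the queue is empty. We regard $Z$ as defined for all $t$, even if the game ends earlier. Let $N_t$ be the number of discoveries in the first $t$ steps and $M_t$ the largest mean among them, or 0 if there are none. Put $p_t=\Pr[N_t>0]$.

A *word* is a finite sequence over $\{0,\dots,K\}$ whose nonzero entries are distinct. We write $\Pr[z]$ for the probability that $Z$ begins with the word $z$. The next lemma says that good arms tend to be discovered early.

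**Lemma 2.1.** *(exchange) Let $s<t\le n$, and let $z$ be a word of length $n$ whose entry $t$ is left open. For an arm $j$ not in $z$, let $z[j]$ have $j$ in entry $t$, and let $z'[j]$ be $z[j]$ with entries $s$ and $t$ exchanged. Let $f\ge0$ be nondecreasing on $\{1,\dots,K\}$ and zero on every arm that occurs in $z$ at position $s$ or later. Then*

$$\sum_{j\notin z} f(j)\Pr[z'[j]]\ \ge\ \sum_{j\notin z} f(j)\Pr[z[j]].$$

*Proof.* The positions of the zeros in a word $w$ of length $n$ determine which lever is pulled at each step. Let $c(v)$ be the number of earlier failures of the lever pulled at step $v$. This is nondecreasing in $v$. If $L$ arms are absent from $w$, their levers are the ones pulled at steps $n+1,\dots,n+L$. Therefore

$$\Pr[w]=\frac1{K!}\prod_{v\le n:\,w_v\ne0}\mu_{w_v}q_{w_v}^{c(v)}\ \sum_\sigma\prod_{l=1}^L q_{\sigma(l)}^{c(n+l)},\tag{1}$$

where $\sigma$ runs over the orderings of the absent arms.

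Suppose $z_s=i\ne0$. The exchange leaves $c$ unchanged. If $f(j)>0$, then $q_j\le q_i$, and the exchange gives $q_j$ the smaller of the two exponents. The inequality holds term by term.

Now suppose $z_s=0$. Extend both words by $L$ discoveries. The first pass through the queue ends at step $b_1=K$, and pass $a+1$ ends at

$$b_{a+1}=K+(\text{number of zeros among the first }b_a\text{ entries}).$$

Also $c(v)=|\{a:b_a<v\}|$. Moving a discovery earlier cannot increase the number of zeros in any prefix, so by induction no $b_a$ increases. Hence the exponents in (1) at positions before $s$ stay fixed, and the others, apart from that of $q_j$, do not decrease. The sum of all $K$ exponents is the time of the last discovery minus $K$, and this does not increase.

We can therefore pass from the old exponents to the new ones by moves that each take one unit from the exponent of $q_j$. The unit is discarded, or given to an arm $i$ discovered after step $s$, or given to a lever still in the queue. The first two kinds of move replace a factor $q_j$ by $1$ or by $q_i$, so they decrease no term with $f(j)>0$.

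In the third kind, the receiving lever has an exponent at least that of $q_j$, because initially $c(n+l)\ge c(t)$. Write the exponent of $q_j$ as $e+1$ and that of the receiving lever as $e+1+h$, with $h\ge0$. Let $o$ be the arm behind the receiving lever. Pair each term with the one in which $j$ and $o$ change places. Up to a common nonnegative factor, the move changes the sum of the pair by

$$(q_jq_o)^e(\mu_j-\mu_o)\bigl(f(j)\mu_jq_o^{1+h}-f(o)\mu_oq_j^{1+h}\bigr).$$

Taking $j>o$ shows that this is nonnegative. □

A *record* is a discovery better than all earlier ones. Let $H(N)=\sum_{l=1}^N1/l$.

**Corollary 2.2.** *(diminishing returns)*

*(a) The sequences $EN_t$, $p_t$ and $EM_t$ are concave in $t\ge0$.*

*(b) For $n\le T$, the best arm among $Z_1,\dots,Z_T$ exists and lies in the first $n$ positions with probability at least $np_T/T$.*

*(c) The expected number of records in $T$ steps is at most $EH(N_T)$.*

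*Proof.* For (a), apply the lemma to the last two entries of words of length $t$. With $z_{t-1}=0$ and $f=1$, it gives $\Pr[Z_t\ne0]\le\Pr[Z_{t-1}\ne0]$. Next take $f(j)=\mathbf 1[j\ge g]$ and sum over words with all entries below $g$. This shows that the probability of first discovering an arm $j\ge g$ at step $t$ is nonincreasing in $t$. So $\Pr[\max_{v\le t}Z_v\ge g]$ is concave for every $g\ge1$. Both $p_t$ and $EM_t$ are nonnegative combinations of these sequences.

For (b), let $f(j)$ indicate that $j$ exceeds all entries of $z$. The lemma shows that the best arm is at least as likely to occupy an earlier position as a later one.

For (c), use the same $f$ on words that end at the $l$th discovery, and let $s$ be any earlier nonzero position. Given the positions of the first $l$ discoveries, the last is the best with probability at most $1/l$. Now sum $\Pr[N_T\ge l]/l$ over $l$. □

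**Lemma 2.3.** *(the informed learner)*

$$\mathrm{OPT}(\mu,T)\le\sum_{t=1}^{T-1}EM_t+EH(N_T).$$

*Proof.* Give the policy two advantages. The first success of a lever reveals its arm. Also, pulling an arm of mean $x$ pays $\max(M,x)$, where $M$ is the largest mean revealed before that round. The policy observes only successes, failures and revealed arms.

The state consists of the revealed arms and the failure counts of the other levers. Let $a$ be an unrevealed lever with the fewest failures. For any other unrevealed lever $b$, an arrangement with the better arm behind $a$ is at least as likely as the arrangement with these two arms exchanged.

We show by induction on the number of remaining rounds that pulling $a$ is optimal. For one round, this follows from the comparison just made. With more rounds, suppose the policy pulls $b\ne a$ first. Lever $a$ still has the fewest failures, so by induction it is optimal to pull $a$ next. The orders $(a,b)$ and $(b,a)$ lead to the same distribution of states, so only their immediate payoffs need comparing.

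If $b$ is already revealed, $(a,b)$ pays at least as much, because $M$ can only increase. Otherwise, let $x$ and $y$ be the means behind $a$ and $b$. The order $(a,b)$ has expected payoff

$$\max(M,x)+\max(M,y)+g(x,y),\qquad g(x,y)=x\,(x-\max(M,y))^+.$$

The other order has $g(y,x)$ as its last term. When $x\ge y$ we have $g(x,y)\ge0=g(y,x)$, so the comparison of arrangements gives $Eg(x,y)\ge Eg(y,x)$. This completes the induction.

The front of the queue always has the fewest failures, so explore steps are optimal in this game. Let $h_t$ be the mean pulled at step $t$, or 0 if the queue is empty. Then

$$\mathrm{OPT}\le\sum_{t=1}^T E\bigl[M_{t-1}+(h_t-M_{t-1})^+\bigr].$$

Finally, $E(h_t-M_{t-1})^+\le E\bigl[h_t\mathbf 1[h_t>M_{t-1}]\bigr]$, which is at most the probability of a record at step $t$. Apply Corollary 2.2(c). □

### 2.1 Results

The table collects our bounds on the competitive ratio.

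| Rewards | Knowledge | Upper bound | Lower bound |
|---|---|---|---|
| Bernoulli | Nothing | $4$ | $4$ |
| Bernoulli | Distribution of $T$ (worst case) | $4$ | $4$ |
| Bernoulli | $T$ | $3$ | $2$ |
| Bernoulli | $T$, with additive term $O_\epsilon(mT)$ | $2+\epsilon$ | $2$ |
| In $[0,1]$ | Nothing, or $T$ | $(T+1)/2$ | $(T+1)/2$ |

The number 4 has a simple source. Suppose most of the reward comes from an arm that is rarely found. An algorithm that explores a fraction $x$ of the time finds it $x$ times as often as the optimum, and then uses it a fraction $1-x$ of the time. The product is at most $1/4$.

For the lower bound, we must show that no algorithm can tell when it has found such an arm. For the upper bound, we must show that learning the means from noisy rewards causes no further loss.

### 2.2 No knowledge

Let $S_i(l)$ be the number of successes in the first $l$ exploiting pulls of arm $i$. We draw these outcomes in advance, independently for each arm and independently of $Z$. Arm $i$ has an infinite sequence of *tickets*, with nonincreasing values

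$$\pi_i(l)=\min_{1\le v\le l}\frac{\beta+S_i(v-1)}{v},\qquad l=1,2,\dots$$

We take $\beta=1$ except in Section 2.3. The ratio is then the arm's success frequency, counted from the success that discovered it.

An *exploit step* uses the highest unused ticket of any discovered arm and pulls that arm. Ties go to the earliest discovered arm, and then to the smallest $l$. The value of an arm's next ticket is always known.

**The algorithm.** Make an explore step in every even round and an exploit step in every odd round. In an odd round before the first discovery, pull the front lever and disregard the result. In an even round with an empty queue, pull any lever and disregard the result.

**Theorem 2.4.** *(No knowledge, upper bound) For all $K$, $\mu$ and $T$, this algorithm satisfies $\mathrm{OPT}(\mu,T)\le4\,\mathrm{ALG}(\mu,T)$.*

We need three lemmas. The first controls the *floor* $F_i=\inf_l\pi_i(l)$. By the law of large numbers, $F_i\le\mu_i$ almost surely.

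Let $\varphi(a)=(1-e^{-a})/a$. Define a continuous nondecreasing function $Q$ by $Q(\varphi(a))=e^{-a}$ for $a>0$, with $Q(0)=0$ and $Q(u)=1$ for $u\ge1$.

**Lemma 2.5.** *(floors) If $\beta\ge1$ and $\mu_i>0$, then $\Pr[F_i\le u\mu_i]\le Q(u)^\beta$ for all $u\ge0$.*

*Proof.* It suffices to treat $u=\varphi(a)\in(0,1)$. Put $x=u\mu_i$ and $\theta=a/(1-x)$, so that $\theta=a+\theta x$.

We have $\varphi(a)=Ee^{-aU}$ for $U$ uniform on $[0,1]$. Decreasing functions of $U$ are positively correlated, so $\varphi(\theta)\ge u\,\varphi(\theta x)$. Multiplying by $\mu_i\theta$ gives $\mu_i(1-e^{-\theta})\ge1-e^{-\theta x}$. This says that $\exp(\theta(xl-S_i(l)))$ is a supermartingale.

The ratios that define the floor converge to $\mu_i>x$. So $F_i\le x$ requires $xl-S_i(l)\ge\beta-x\ge\beta(1-x)$ for some $l$. By the maximal inequality, this has probability at most $e^{-\beta a}$. □

Now put $\psi=Q/(1+Q)$. Then $0\le\psi\le1/2$, and

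$$Q\,(1-\psi)=\psi.\tag{2}$$

Call round $2k+1$ *exploit step $k$*; it follows $k$ explore steps. Let $y_k$ be the value of the ticket used and $x_k$ the mean of its arm. Both are 0 if nothing has been discovered. Set $r_k=M_{2k}$, and give the step the *credit*

$$P_k=\max\bigl(x_k,\ r_k\psi(y_k/r_k)\bigr).$$

Here and below, an expression $r\psi(y/r)$ is 0 when $r=0$. The credit looks ahead to discoveries that the algorithm has not yet made. We show that the credits are large enough, and then that actual successes pay for them.

**Lemma 2.6.** *(credits are large) For every $n$, $\ E\sum_{k=1}^{n}P_k\ge\frac12\sum_{k=1}^{n}EM_{2k}$.*

*Proof.* For a word $w$ of length $k$, let $y(w)$ be the value of $y_k$ when the discoveries are $w$.

Delete an arm from $w$ by replacing it with 0, and keep all exploiting outcomes fixed. The waiting tickets in the reduced run are always a subset of those in the full run. Indeed, if the full run uses a ticket that is also waiting in the reduced run, that ticket comes first in both. Deletion therefore has two effects:

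- It cannot increase $y(w)$.
- It cannot delay the use of any remaining ticket.

Let $J_k$ be the best arm among $Z_1,\dots,Z_{2k}$ and let $\tau_k$ be its position. If there is no such arm, then $P_k=r_k=0$, and we exclude this case from the events below. Let $y_k^\circ$ be the value of $y$ on $Z_1,\dots,Z_k$ with $J_k$ deleted if present.

Say that $j$ *reigns* at step $k$ if $J_k=j$ and $\tau_k\le k$. The steps $k\le n$ at which $j$ reigns form an interval $I_j$. If nonempty, it begins at the step of $j$'s discovery.

For $k\in I_j$, the shortfall $r_k-P_k$ is zero if $j$ is pulled. Otherwise the step uses another arm's ticket, of value $y_k\ge F_j$, and the shortfall is at most $\mu_j(1-\psi(y_k/\mu_j))$. The run without $j$ agrees with the actual run before $I_j$, so it also uses that ticket during $I_j$. Hence

$$\sum_{k\in I_j}(r_k-P_k)\le\sum_{k\in I_j}\mu_j\bigl(1-\psi(y_k^\circ/\mu_j)\bigr)\mathbf 1[F_j\le y_k^\circ].$$

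Given $Z$, the floor $F_j$ is independent of these $y_k^\circ$. By Lemma 2.5 and (2), each term has expectation at most that of $\mu_j\psi(y_k^\circ/\mu_j)$.

When $\tau_k>k$, we have $y_k^\circ=y_k$ and so $P_k\ge r_k\psi(y_k^\circ/r_k)$. Put $D_k=r_k\bigl(\frac12-\psi(y_k^\circ/r_k)\bigr)$. The two cases give

$$E\sum_{k=1}^n\Bigl(P_k-\frac{r_k}2\Bigr)\ge\sum_{k=1}^n\Bigl(E[D_k;\tau_k\le k]-E[D_k;\tau_k>k]\Bigr).$$

It remains to show that $E[D_k;\tau_k=s]\ge E[D_k;\tau_k=s+k]$ for each $s\le k$. Take a word $z$ of length $2k$ that is open at $t=s+k$. For $j$ exceeding every entry of $z$, define

$$f(j)=E\Bigl[\mu_j\Bigl(\tfrac12-\psi\bigl(y(z_1,\dots,z_k)/\mu_j\bigr)\Bigr)\Bigr],$$

and let $f(j)=0$ otherwise. This function is nonnegative and nondecreasing.

Consider $j$ exceeding every entry of $z$. Given that $Z$ begins with $z[j]$, the expectation of $D_k$ is $f(j)$. Given that it begins with $z'[j]$, the word defining $y_k^\circ$ is $z_1,\dots,z_k$ with entry $s$ set to 0. The expectation of $D_k$ is then at least $f(j)$. Apply Lemma 2.1 and sum over $z$. □

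**Lemma 2.7.** *(credits are paid for) Fix $n$ and condition on $Z$. For each arm $i$, the sum of $P_k-\mu_i$ over the steps $k\le n$ that use a ticket of $i$ has expectation at most $27/28$. The sum is zero if $\mu_i\ge M_{2n}$.*

*Proof.* The last statement follows from the definition of $P_k$.

For the first, fix $w\in(0,1]$ and put $c_k=wr_k$. Call a pull of $i$ at step $k\le n$ *live* if $y_k\ge\max(c_k,\mu_i)$. The tickets of $i$ are nonincreasing and $c_k$ is nondecreasing. So the live pulls are the first $\ell$ exploiting pulls of $i$, for some random $\ell$. If $\ell\ge1$, the last live pull gives

$$\sum_{\text{live }k}\max(c_k,\mu_i)\le\ell\,\pi_i(\ell)\le1+S_i(\ell).$$

Whether a pull is live is determined before its outcome is seen, so $ES_i(\ell)=\mu_iE\ell$. Subtracting gives

$$E\sum_{k\le n:\ i\text{ pulled}}\bigl(wr_k\mathbf 1[y_k\ge wr_k]-\mu_i\bigr)^+\le1,\tag{3}$$

since pulls that are not live contribute zero.

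Let $\nu(dw)=d\psi(w)/w$ on $(0,1]$. Substitute $v=Q(w)$, so that $w=(1-v)/(-\ln v)$. The total mass of $\nu$ is

$$\int_0^1\frac{-\ln v}{(1-v)(1+v)^2}\,dv
=\int_0^1(-\ln v)\Bigl(\frac{1/4}{1-v}+\frac{1/4}{1+v}+\frac{1/2}{(1+v)^2}\Bigr)dv
=\frac{\pi^2}{16}+\frac{\ln2}2.$$

This equals $0.9634\ldots$, which is less than $27/28$.

By construction, $r_k\psi(y_k/r_k)=\int wr_k\mathbf 1[y_k\ge wr_k]\,\nu(dw)$. Since the mass is below 1, every pull of $i$ satisfies

$$P_k-\mu_i\le\int\bigl(wr_k\mathbf 1[y_k\ge wr_k]-\mu_i\bigr)^+\nu(dw).$$

Integrating (3) against $\nu$ finishes the proof. □

Thus the success that discovers an arm covers all of its excess credit, with a little left over. The remainder pays for the harmonic term in Lemma 2.3.

*Proof of Theorem 2.4.* For $T=1$, both rewards equal $m$. Let $T\ge2$, and put $n=\lfloor T/2\rfloor$, $n'=\lceil T/2\rceil-1$ and $p=p_T$. We count three sources of reward.

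The $n$ explore steps earn $EN_n$.

An odd round before the first discovery pulls the lever that the next explore step would pull. These rounds therefore earn $p_{n'+1}$, which is at least $p/2$ by concavity.

The other odd rounds earn $E\sum_{k=1}^{n'}x_k$. By Lemma 2.7, this falls short of the expected credits by at most $27/28$ per discovered arm. The best arm among $Z_1,\dots,Z_T$ causes no shortfall, since $2n'\le T$. By Corollary 2.2(b), it is discovered in the first $n$ steps with probability at least $p/3$.

With Lemma 2.6, we obtain

$$\mathrm{ALG}\ge EN_n+\frac p2+\frac12\sum_{k=1}^{n'}EM_{2k}-\frac{27}{28}\Bigl(EN_n-\frac p3\Bigr).$$

Since $M_t$ is nondecreasing,

$$4\,\mathrm{ALG}\ge\sum_{t=1}^{2n'}EM_t+\frac{EN_n}7+\frac{23}7\,p.\tag{4}$$

The maximum of $H(N)-N/14$ is $H(14)-1<2.26$, and $H(0)=0$. Lemma 2.3 therefore gives

$$\mathrm{OPT}\le\sum_{t=1}^{T-1}EM_t+\frac{EN_T}{14}+2.26\,p.$$

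If $T$ is even, then $T-1=2n'+1$, $EM_{T-1}\le p$ and $EN_T\le2EN_n$. If $T$ is odd, then $T-1=2n'$ and $EN_T\le2EN_n+p$. In both cases,

$$\mathrm{OPT}\le\sum_{t=1}^{2n'}EM_t+\frac{EN_n}7+3.26\,p.$$

As $3.26<23/7$, comparison with (4) proves the theorem. □

**Corollary 2.8.** *(No knowledge, lower bound) Every algorithm that does not know $T$ has competitive ratio at least 4.*

*Proof.* Apply Theorem 2.11, proved below, with $G(\tau)=(1+\tau)^{-2}$ on $[0,B]$. We have $\int_0^B\tau G\,d\tau\ge\ln(1+B)-1$. For every $x$ allowed in that theorem, integration by parts gives

$$\int_0^BG\,x(1-x')\,d\tau\le\int_0^B\Bigl(\frac{x}{(1+\tau)^2}-\frac{x^2}{(1+\tau)^3}\Bigr)d\tau\le\frac14\ln(1+B).$$

Let $B\to\infty$. A bound that fails on average over $T$ fails for some $T$. □

### 2.3 Knowledge of T

When $T$ is known, the algorithm can do all its exploration first.

**Theorem 2.9.** *(Know $T$, upper bounds) There is an algorithm with $\mathrm{OPT}\le3\,\mathrm{ALG}$. For every $\beta\ge1$, there is also one with*

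$$\mathrm{OPT}\le(2+1/\beta)\,\mathrm{ALG}+2\beta mT.$$

*Proof.* Make $n=\lceil T/2\rceil$ explore steps, followed by $\ell=\lfloor T/2\rfloor$ exploit steps with parameter $\beta$. If $N_n=0$, continue to explore instead. By concavity, Lemma 2.3 gives

$$\mathrm{OPT}\le2\ell\,EM_n+EH(N_T).\tag{5}$$

Let $J$ be the best arm among $Z_1,\dots,Z_n$, and set $F_J=0$ if there is none. Every ticket used has value at least $F_J$. An arm $i\ne J$ that is exploited $l$ times therefore has $S_i(l)\ge lF_J-\beta$. Each pull of $J$ has mean $\mu_J\ge F_J$. So the reward $X\ge0$ of the exploit steps satisfies

$$EX\ge\ell\,EF_J-\beta(EN_n-p_n).$$

Moreover, $\mathrm{ALG}\ge EN_n+EX+(p_T-p_n)$. Lemma 2.5 gives

$$EF_J\ge EM_n\int_0^1\bigl(1-Q(u)^\beta\bigr)du.$$

For $\beta=1$, the integral equals $\int_0^\infty\varphi(a)e^{-a}da=\ln2$. Put $\alpha=2/(3\ln2)=0.9617\ldots$ Then

$$3\,\mathrm{ALG}\ge3EN_n+3\alpha(EX+p_T-p_n)\ge2\ell\,EM_n+\frac{EN_n}9+2.88\,p_T.$$

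Now $EN_T\le2EN_n$, and $H(N)\le N/18+2.5$ for $N\ge1$. Comparison with (5) proves the first claim.

For the second, Jensen's inequality gives $\varphi(a)\ge e^{-a/2}$, so $Q(u)\le u^2$. The integral is thus at least $2\beta/(2\beta+1)$, and

$$2\ell\,EM_n\le(2+1/\beta)\bigl(\mathrm{ALG}+(\beta-1)EN_n\bigr).$$

Insert this into (5), and use $H(N)\le N$ and $EN_n\le EN_T\le mT$. □

**Corollary 2.10.** *(Know $T$, lower bound) If $\rho<2$ and $D\ge0$, no algorithm satisfies $\mathrm{OPT}\le\rho\,\mathrm{ALG}+D(1+mT)$ on all instances, even if it knows $T$.*

*Proof.* Apply Theorem 2.11 with $G=1$ on $[0,1]$, which makes $T$ deterministic. Here $\int_0^1\tau G\,d\tau=1/2$. Since $x(\tau)\le\min(\tau,x(1))$, we have $\int_0^1x(1-x')\,d\tau\le x(1)-x(1)^2\le1/4$. □

### 2.4 Knowledge of the distribution of T

Both lower bounds come from one theorem. Let $G:[0,B]\to(0,1]$ be continuous and nonincreasing, with $G(0)=1$. The *horizon at scale $\Theta$* is an independent random integer $0\le T\le B\Theta$ with $\Pr[T\ge t]=G(t/\Theta)$ for $1\le t\le B\Theta$. Define

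$$\Gamma=\int_0^B\tau G(\tau)\,d\tau,\qquad\gamma=\sup_x\int_0^BG(\tau)\,x(\tau)\bigl(1-x'(\tau)\bigr)d\tau.$$

The supremum is over nondecreasing 1-Lipschitz functions with $x(0)=0$. One should read $x(\tau)$ as the time spent exploring before time $\tau$.

**Theorem 2.11.** *(Know the distribution, lower bound) Let $0<\rho<\Gamma/\gamma$ and $D\ge0$. There are $K$ and $\Theta$ such that every algorithm has an instance $\mu$ with*

$$E_T\,\mathrm{OPT}(\mu,T)>\rho\,E_T\,\mathrm{ALG}(\mu,T)+D(1+m\,ET),$$

*where $T$ is the horizon at scale $\Theta$.*

We use Ramsey's theorem [14] in the following form. Given $L$, $d$ and a number of colors, there is an $R$ with this property. However the subsets of size at most $L$ of an $R$-element set are colored, some $d$-element subset has, for each $l\le L$, all its $l$-element subsets in one color.

*Proof.* We choose large constants $C,L,d,R$, in that order, and then let $\epsilon\to0$. Put

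$$\Theta=C/\epsilon,\qquad K=\lfloor B\Theta\rfloor,\qquad\Lambda=\{d^{-2},d^{-4},\dots,d^{-2R}\}.$$

Each $d$-element set $U\subset\Lambda$ defines a prior. Independently, each lever has mean $\lambda\in U$ with probability $\epsilon/(d\lambda)$, and mean 0 otherwise. A fresh lever then succeeds with probability $\epsilon$, and given success its mean is uniform on $U$.

Let $\lambda^*=\max U$. The *score* of a policy is its expected reward, over the prior and $T$, multiplied by $d/(\lambda^*\Theta)$. All $o(1)$ terms below are uniform over algorithms and over the finitely many sets $U$.

*The informed policy.* It pulls fresh levers. After a success it tests that lever $\lceil\epsilon^{-1/2}\rceil$ times, and keeps it forever if its success frequency exceeds $\lambda^*/2$. The expected number of tests is at most $BC$. With probability tending to 1, all tests correctly decide whether the mean is $\lambda^*$, and they take $o(\Theta)$ rounds in total. The score therefore tends to

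$$d\int_0^BG(\tau)\bigl(1-e^{-C\tau/d}\bigr)d\tau.$$

For large $d$ and small $\epsilon$, the score is at least $C\Gamma-1$.

*A simulation that does not depend on $U$.* Given a sequence $\lambda_1,\lambda_2,\dots$ in $\Lambda$, run the algorithm for $K$ rounds as follows. Each round has an independent coin with heads probability $\epsilon$. A *probe* is a pull of a lever that has not yet succeeded.

If a probe falls on heads, *draw* the next unused value $\lambda_l$. If the lever has failed $f$ times, then with probability $(1-\lambda_l)^f$ give it mean $\lambda_l$ and report success. All other probes fail. Pulls that are not probes use the assigned mean.

Let the $\lambda_l$ be independent and uniform on $U$. A probe then succeeds and assigns mean $\lambda$ with probability $(\epsilon/d)(1-\lambda)^f$. In the real bandit, the corresponding conditional probability is this number divided by the prior probability of $f$ failures. That divisor lies between $1-\epsilon/\min\Lambda$ and 1. The processes thus differ in total variation by $O(\epsilon^2)$ per round and $O(\epsilon)$ overall, and their scores differ by $o(1)$.

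Define

$$W_l=\frac1\Theta\sum_{t=1}^KG(t/\Theta)\,\mathbf 1[\text{round }t\text{ is not a probe and exactly }l\text{ values have been drawn}].$$

Then $\sum_lW_l\le B$. Given the sequence, the law of $W_l$ depends only on $\lambda_1,\dots,\lambda_l$.

Probes earn at most $BC$ in expectation. Every other pull has mean at most $\lambda^*/d^2$ unless $\lambda^*$ has been drawn. Let $A_l$ be the event $\lambda^*\in\{\lambda_1,\dots,\lambda_l\}$. The algorithm's score is at most

$$d\sum_{l\ge1}E[W_l;A_l]+B/d+o(1).\tag{6}$$

The number $Y$ of heads is independent of the sequence and bounds the number of draws. The terms with $l>L$ in (6) therefore total at most

$$B\,E[Y;Y>L]\le B(BC+B^2C^2)/L.$$

Choose $L$ to make this at most 1.

*Choosing $U$.* For an $l$-element set $V\subset\Lambda$ with $l\le L$, let $w(V)$ be the expectation of $W_l$ when $\lambda_1,\dots,\lambda_l$ is a random ordering of $V$. Color $V$ by $\lfloor d\,w(V)\rfloor$. There are at most $Bd+1$ colors. For $R$ large enough, independently of $\epsilon$ and the algorithm, Ramsey's theorem gives a set $U$ on whose $l$-element subsets $w$ varies by at most $1/d$, for every $l\le L$.

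Use this $U$. We have $\Pr[A_l]\le l/d$. The first $l$ values contain a repetition with probability $O(1/d)$, both unconditionally and given $A_l$. Hence

$$d\,E[W_l;A_l]\le l\,EW_l+O(1/d)\qquad(l\le L),$$

with constants depending only on $B$ and $L$. For large $d$ and small $\epsilon$, (6) is therefore at most $E\sum_l lW_l+3$.

*Counting probes.* Let $X_t$ be the number of probes in the first $t$ rounds. The number of draws minus $\epsilon X_t$ is a martingale with variance at most $BC$. Define $x(t/\Theta)=X_t/\Theta$, interpolate linearly, and keep $x$ constant after $K/\Theta$. During a round that is not a probe, $x'=0$ and $\epsilon X_t=Cx$. As $G$ is nonincreasing,

$$E\sum_l lW_l\le C\,E\int_0^BG\,x(1-x')\,d\tau+B\sqrt{BC}\le C\gamma+B\sqrt{BC}.$$

Choose $C$ so that $C\Gamma-1>\rho\,(C\gamma+B\sqrt{BC}+3)+1$. The additive term has prior expectation at most $D(1+BC)$, which is $o(1)$ on the scale of scores. The claimed inequality thus holds on average over the prior, and so holds for some $\mu$. □

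## 3 Application

### 3.1 Application to Bayesian bandits

**Corollary 3.1.** *(all priors at once) Let the means of finitely or countably many Bernoulli levers have any exchangeable prior. Weight round $t$ by $\delta_t$, where $\delta_1\ge\delta_2\ge\dots\ge0$ and $\sum_t\delta_t<\infty$. The algorithm of Section 2.2 earns at least a quarter of the Bayes-optimal expected weighted reward. No larger fraction holds for all such problems, even if the means are independent and the weights are known.*

*Proof.* Conditional on the multiset of means of finitely many levers, their order is uniform. So Theorem 2.4 applies to any policy over its first $T$ rounds. With countably many levers, exchangeability lets us assume that these rounds use only the first $T$ levers. Multiply the inequality for $T$ rounds by $\delta_T-\delta_{T+1}$ and sum over $T$.

For optimality, take $\delta_t=\Pr[T\ge t]$ in the proof of Corollary 2.8. The priors of Theorem 2.11 have independent means, and its informed policy uses only the prior. □

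For independent, identically distributed means and geometric weights, the Bayes-optimal policy is the Gittins index policy [6]. Our algorithm earns a quarter of its value without knowing the prior or the discount factor.

### 3.2 Application to Markov Decision Processes

In a Bernoulli bandit, the only favorable evidence about an arm is reward. Richer observations let an informed learner recognize a good action before it has paid, and this rules out a constant ratio. In this section, $\mathrm{OPT}$ knows the outcome distributions of the arms but not their order.

**Theorem 3.2.** *(richer observations)*

*(a) For arbitrary reward distributions on $[0,1]$, the optimal ratio at horizon $T$ is $(T+1)/2$, whether or not $T$ is known.*

*(b) Consider episodic Markov decision processes with one decision state, $K$ actions and three terminal states, one of which pays 1 while the others pay 0. Over $T=8K^3$ episodes, every algorithm has ratio at least $T^{1/3}/10$.*

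*Proof.* For the upper bound in (a), random play earns $mT$. Any policy meets new arms in uniformly random order, and in round $t$ it pulls one of the first $t$ arms in that order. Its expected reward in that round is at most $tm$. Hence $\mathrm{OPT}\le mT(T+1)/2$.

For both lower bounds, start with a base instance in which each arm produces a *signal*. In instance $j$, each pull of arm $j$ instead gives reward 1 with a small probability $\lambda$. Until the first such reward, the run can be coupled with the base instance. Some arm $j$ is pulled at most $T/K$ times in expectation in the base instance. In instance $j$, the expected number of unit rewards is then at most

$$(\lambda T/K)(1+\lambda T).\tag{7}$$

For (a), take $K=T$, and let the signal of arm $i$ be the reward $\lambda^2i/K$. Signals contribute at most $\lambda^2T$ in total. The informed learner recognizes arm $j$ in one pull and earns at least $\lambda(T+1)/2$. Compare with (7) and let $\lambda\to0$.

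For (b), the signals are the two terminal states without reward. In the base instance, action $i$ reaches the first with probability $i/K$. The informed learner tries each action $4K^2$ times, and then keeps the one whose frequency of that state is closest to $j/K$. By Hoeffding's inequality, it chooses wrongly with probability at most

$$2e^{-2}+2\sum_{l\ge1}e^{-2(2l-1)^2}+\lambda T<0.55+\lambda T.$$

It therefore earns at least $(0.45-\lambda T)\lambda T/2$. For small $\lambda$, the ratio of this to (7) exceeds $K/5=T^{1/3}/10$. □

## 4 Conclusion

In Bernoulli bandits, the comparison with an optimum that must also explore has an exact answer. Ignorance of the means and the horizon costs a factor of 4, however many arms there are and however rare the good ones are. Alternating between exploration and exploitation attains this factor. Once observations carry information apart from reward, the ratio can grow polynomially with $T$.

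Three questions remain. With $T$ known and no additive term, we have only placed the ratio between 2 and 3. Our algorithm does not have vanishing average regret on a fixed instance, and we do not know whether that property can be combined with ratio exactly 4. Finally, it would be useful to identify classes of Markov decision processes, beyond bandits, in which a constant ratio is possible.
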